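# Which distances can be learned from qualitative information?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linear program for correlation clustering converts verdicts of "similar" and "dissimilar" into a semi-metric. We ask which semi-metrics it can produce when every pair has a verdict and no verdict has a weight.

It can produce every rational one with values in [0, 1]. Any complete instance, with any rational feasible solution, can be enlarged by polynomially many vertices so that all optimal solutions extend the given one. Moreover, solving the program exactly on unweighted complete graphs is P-complete. We can prescribe any nonempty rational polytope of such semi-metrics, at polynomial cost if no distance varies over it by more than a constant below 1.

That condition cannot be dropped. If every clustering of $k$ given items extends to an optimal solution, then the instance has $2^{\Omega((k/\log k)^{1/4})}$ vertices, and $2^{O(k)}$ suffice. The lower bound combines LP duality with the approximation method for monotone circuits.

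*Keywords:* Correlation clustering; Linear programming; Metric polytope; Universality; Sunflowers

## 1. Introduction

Many methods of data analysis need distances between items, but often all that is available is a judge who calls each pair similar (+) or dissimilar (−). Correlation clustering [6] asks for the partition that contradicts the fewest verdicts. Write $\mathrm{MET}(V)$ for the set of semi-metrics on $V$ with values in $[0,1]$. The standard relaxation of the problem is

$$\text{minimize}\quad \sum_{+(ij)}x_{ij}+\sum_{-(ij)}(1-x_{ij})\qquad\text{subject to}\quad x\in \mathrm{MET}(V). \tag{1}$$

We call $x_{ij}$ the *length* of edge $ij$, and its term in (1) its *cost*. In this paper an *instance* is always a complete, unweighted signed graph.

Charikar, Guruswami and Wirth [12] made two passing remarks about (1). They suggested viewing it as a way to learn distances from qualitative information. They also conceded that their barrier for region growing uses a solution that is feasible but not optimal. Both remarks lead to the same question: *which distances are optimal for some instance?*

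A fixed set $T$ of items has only finitely many labelings, so we let the judge consider further items. An instance containing $T$ *learns* a set $P\subseteq\mathrm{MET}(T)$ if $P$ is exactly the set of restrictions to $T$ of its optimal solutions. The members of $T$ are *terminals*, and $k=|T|\ge2$.

One might expect the learnable distances to be special. The integrality gap of (1) is constant on complete graphs, although it is logarithmic in general. Gadgets are also hard to build, since each new vertex receives a verdict of full strength against every other vertex.

### 1.1. Previous and related work

On complete graphs, (1) was rounded within a factor of 4 in [12], 2.5 in [2], and 2.06 in [13]. These analyses apply to all feasible solutions. Stronger relaxations have since given better ratios [5,9,16]. The expense of solving (1) has prompted specialized solvers [24] and parallel algorithms based on a weaker program [10]. We know of no earlier description of its optimal solutions on complete graphs, and of no hardness result for finding them.

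The closest results concern other programs. Itai [17] reduced linear programming to two-commodity flow, and De Loera and Onn [14] reduced it to three-way transportation. Průša and Werner [20] did the same for several relaxations, including that of multiway cut. We borrow the standard first step of such reductions, which breaks inequalities into additions. Avis [4] showed that extreme rays of the metric cone have very general local structure, and Karzanov [18] studied unbounded denominators in multicut polyhedra. None of these works is confined to an objective in which every pair has coefficient $\pm1$.

For the integer problem, a missing label can be imitated by a balanced pattern of labels between two blocks of vertices. See Ailon and Alon [1] for this idea, and García-Soriano and Schohn [16] for a version that preserves the optimum of the cluster LP up to a known term. We too use balanced patterns, but only between blocks of very different sizes. Our lower bound shows that no construction of polynomial size imitates missing labels exactly in (1).

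### 1.2. Our results

*Prescribing distances:* The learnable sets are exactly the nonempty rational polytopes in $\mathrm{MET}(T)$ (Theorem 1). Define the *width* of $P$ as the largest value of $d_{ij}-d'_{ij}$ over $d,d'\in P$ and $i,j\in T$. A polytope of description size $s$ and width at most $1-\eta$ can be learned with $s^{O(1/\eta)}$ vertices (Theorem 2). A single semi-metric therefore needs only polynomially many, even if the labels on $T$ are prescribed too (Theorem 3).

*Consequences:* Computing the optimum of (1) is P-complete. Optimal solutions can require denominators $2^{n^{\Omega(1)}}$. Rounding an optimal solution with a guarantee for each edge can lose a factor $\Omega(\log n)$, as it does on general graphs. These statements concern exact optima and do not affect the known approximation ratios.

*Expressing ignorance:* A judge with no opinion about $T$ would like all of its clusterings to be optimal. This takes $2^{k^{\Theta(1)}}$ vertices (Theorems 1 and 4). In contrast, $0.99\cdot\mathrm{MET}(T)$ can be learned with $k^{O(1)}$ vertices.

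### 1.3. Organization

Section 2 turns systems of betweenness constraints into instances. Section 3 uses these systems to prescribe distances and derives the consequences. Section 4 contains the lower bound.

## 2. Betweenness in complete graphs

A triangle with positive edges $ab,bc$ and negative edge $ac$ is *bad*. It costs $1+x_{ab}+x_{bc}-x_{ac}\ge1$, and it is *tight* if it costs exactly 1.

**Observation 1.** *Given $\nu$ edge-disjoint bad triangles, every feasible solution costs at least $\nu$. Equality holds exactly when these triangles are tight and all other edges cost zero.*

### 2.1. Layered systems

A *system* on a finite set $X$ of *points* consists of *triples* $[p\,q\,r]$ of distinct points, and *unit pairs*. A *solution* is an $x\in\mathrm{MET}(X)$ with $x_{pq}+x_{qr}=x_{pr}$ for every triple and $x_{pq}=1$ for every unit pair.

The system is *layered* if $X$ is partitioned into nonempty layers $X_1,\dots,X_L$ with the following property. Any two points of one layer either form a unit pair, or belong to a designated triple whose third point lies in a later layer. We call that third point their *helper*. It may occupy any position in the triple. Nothing is required of pairs from different layers.

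### 2.2. The construction

Suppose there are $m$ triples. Set

$$B_1=2m+2,\qquad N_\ell=6B_\ell,\qquad B_{\ell+1}=B_\ell+|X_\ell|^2N_\ell .$$

Replace each $p\in X_\ell$ by a clique $K_p$ of $N_\ell$ vertices, with positive edges inside it. The *blow-up* of $x\in\mathrm{MET}(X)$ has distance zero inside each clique and distance $x_{pq}$ between $K_p$ and $K_q$.

Whenever we form a triangle for a triple $[p\,q\,r]$, its edge between $K_p$ and $K_r$ is labeled negative and its other two edges positive. No vertex is reserved twice.

**AlgRealize**

1. For each triple, reserve two vertices in each of its three cliques. Index each of these pairs by $\mathbb Z_2$, and form the four triangles $(a,b,a+b)$.
2. For each non-unit pair $p,q\in X_\ell$, with helper $h$, reserve a block of $N_\ell$ vertices in $K_h$. Index $K_p$, $K_q$ and the block by $\mathbb Z_{N_\ell}$. For each edge $ab\in K_p\times K_q$ not used in step 1, form the triangle $(a,b,a+b)$ for the designated triple.
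3. For each non-unit pair $p,q$ with $p$ in an earlier layer than $q$, and each $a\in K_p$, label the first half of the unlabeled edges from $a$ to $K_q$ positive and the second half negative.
4. Label all remaining edges negative. They join the cliques of unit pairs.

**Lemma 1.** *AlgRealize produces an instance with at most $(2m+2)\prod_\ell 7|X_\ell|^2$ vertices. Let $\nu$ count the negative labels assigned in steps 1–3. Every feasible solution costs at least $\nu$, and those of cost $\nu$ are exactly the blow-ups of solutions of the system.*

**Proof.** Fewer than $B_\ell$ vertices precede layer $\ell$, and fewer than $B_\ell$ vertices are reserved in any clique of that layer. The size bound follows from $B_{\ell+1}\le7|X_\ell|^2B_\ell$. The triangles of steps 1 and 2 are edge-disjoint, because the reserved sets are disjoint and any two of $a,b,a+b$ determine the third.

Fix $q\in X_\ell$ and a vertex $a$ treated with $q$ in step 3. Step 1 uses an even number of edges from $a$ to each clique. All clique sizes are even, so step 2 uses an even number of edges from $a$ to each block. All used edges from $a$ to $K_q$ end at reserved vertices. Hence the two halves in step 3 are well defined, and have a common size $t\ge2B_\ell$.

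For each such $a$ in turn, choose a perfect matching between the two halves of $K_q$, avoiding the matchings already chosen there. Each vertex has lost fewer than $B_\ell\le t/2$ edges, so Hall's theorem supplies one. Each matching edge forms a bad triangle with $a$. We now have $\nu$ edge-disjoint bad triangles, covering every edge labeled in steps 1–3, and Observation 1 applies.

Suppose $x$ costs $\nu$. The uncovered edges in $K_q$ form a graph of minimum degree at least $N_\ell/2$, which is connected. These edges cost zero, so $x$ is a blow-up. Step 1 enforces every triple. For a unit pair, an edge between unreserved vertices of its two cliques is negative and uncovered, and thus has length 1.

Conversely, the blow-up of a solution makes all $\nu$ triangles tight and all other edges free of cost. □

## 3. Learning prescribed distances

Let $P=\{d\in\mathrm{MET}(T):Ad\le b\}$, where $A$ and $b$ are integral. Its *description size* $s$ is $k$ plus the bit length of $(A,b)$. We first express $P$ by a system, and then add helpers to make the system layered.

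### 3.1. Linear inequalities

A *rectangle* $(a,b,v,u)$ consists of the four triples $[a\,b\,v]$, $[b\,v\,u]$, $[v\,u\,a]$ and $[u\,a\,b]$. This is Menger's pseudo-linear quadruple [19]. It imposes

$$x_{ab}+x_{bv}=x_{uv}+x_{ua}\quad\text{and}\quad x_{bv}+x_{uv}=x_{ua}+x_{ab},$$

and so forces $x_{ab}=x_{uv}$. The following observation lets us combine many rectangles.

**Observation 2.** *Partition a set into groups, each with a semi-metric bounded by 1, and assign distances in $[\frac12,1]$ between groups. If $|x_{uz}-x_{vz}|\le x_{uv}$ whenever $u,v$ share a group and $z$ is outside it, the result is a semi-metric.*

**Lemma 2.** *There is a system on a set $X_1\supseteq T$ of $s^{O(1)}$ points such that every solution restricts to a member of $P$, and every $d\in P$ extends to a solution $x^d$. If $P$ has width at most $1-\eta$, then every pair in $X_1$ is either* low, *with length at most $1-\eta/2$ in every $x^d$, or* high, *with length at least $\eta/2$ in every $x^d$.*

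**Proof.** *(i) Additions.* Introduce nonnegative variables $h_{ij}$ and $h_0$, intended to equal $d_{ij}/2$ and $1/2$. Write each inequality as $\sum_e\alpha_eh_e\le\sum_e\beta_eh_e$, with nonnegative integer coefficients. Divide it by a power of two, $2^t$, that is at least the sum of the coefficients.

Equations of the form $f+f=g$ define the variables $h_e/2,\dots,h_e/2^t$. Using the binary expansions of the coefficients, accumulate each side one term at a time, starting from a variable $o$ with $o+o=o$. Finally, require that the left side plus a slack variable equal the right side.

This gives $s^{O(1)}$ equations of the form $f+g=h$. With $h_{ij}=d_{ij}/2$ and $h_0=1/2$, they have a nonnegative solution exactly when $Ad\le b$. In that case all variables lie in $[0,\frac12]$.

*(ii) Points.* Order $T$. The *main group* has a point $(i,j)$ for each $i\le j$, and we identify $i$ with $(i,i)$. For $i<j$, impose the triple $[i\ (i,j)\ j]$, and say that both of its short sides *carry* $h_{ij}$. Define

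$$x^d_{(i,j),(i',j')}=\tfrac12(d_{ii'}+d_{jj'}).$$

Add a three-point group with triple $[p\,q\,r]$ and unit pair $pr$, in which $pq$ and $qr$ carry $h_0$. For each equation $f+g=h$, add a three-point group with triple $[p\,q\,r]$, in which $pq,qr,pr$ carry $f,g,h$. In $x^d$, each carrying pair has the value of its variable, the unit pair has length 1, and different groups are at distance $\frac12$. By Observation 2, this is a semi-metric on the set $U$ of points introduced so far.

*(iii) Copies.* For any two pairs $ab$ and $a'b'$ carrying the same variable, add four points $u,v,u',v'$ and the rectangles

$$(a,b,v,u),\qquad(u,v,v',u'),\qquad(a',b',v',u').$$

These force $x_{ab}=x_{a'b'}$. Every solution therefore assigns consistent values to the variables, with $h_{ij}=x_{ij}/2$ and $h_0=1/2$. Hence it restricts to a member of $P$.

To extend $x^d$, let $\tau\le\frac12$ be the value of the variable. Give $uv$ and $u'v'$ length $\tau$. Give $uu'$ and $vv'$ length $\frac12$, and give $uv'$ and $vu'$ length $\frac12+\tau$. For $z\in U$, put

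$$x^d_{zu}=\tfrac12+\min(\tau,x^d_{za}),\qquad x^d_{zv}=\tfrac12+\min(\tau,x^d_{zb}),$$

and likewise with primes. Points of different copying gadgets are at distance $\frac12$. All the rectangles hold. Observation 2, with $U$ and the pairs $\{u,v\},\{u',v'\}$ as groups, shows that $x^d$ is a semi-metric.

As $d$ varies, a distance in the main group varies by at most $1-\eta$, so its pair is low or high. Every other distance stays in $[0,\frac12]$ or stays in $[\frac12,1]$. □

Placing each point in its own layer already tells us what can be learned if size is no concern.

**Theorem 1.** *A subset of $\mathrm{MET}(T)$ is learned by some instance if and only if it is a nonempty rational polytope. The whole of $\mathrm{MET}(T)$ can be learned with at most $2\cdot7^k$ vertices.*

**Proof.** A learned set is a projection of a nonempty face of a rational polytope. For the converse, apply Lemma 1 to the system of Lemma 2 with singleton layers, and identify each terminal with one vertex of its clique. For $\mathrm{MET}(T)$, use the system on $T$ with no constraints. □

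### 3.2. Finding helpers

Polynomial size calls for few layers. The difficulty is that helpers need helpers of their own. We end this regress by alternating two operations, which together double the minimum distance in the newest layer. Each takes a set $F$ of pairs in a layer $Y$ and a number $0<\lambda\le1$. It creates a new last layer, and extends every $x^d$ without changing old distances.

*Outward step.* Suppose the pairs of $F$ always have length at most $1-\lambda$. Attach a new point $v^*$ to each $v\in Y$ by a pendant edge of length $\lambda$. Take shortest-path distances, truncated at 1. Then $[u\,v\,v^*]$ holds for each $uv\in F$, and we designate this triple for $uv$. Distances within the new layer are at least $\min(1,2\lambda)$.

*Inward step.* Suppose the pairs of $F$ always have length at least $\lambda$. For each $uv\in F$, join a new point $m_{uv}$ to both $u$ and $v$ by edges of length $x^d_{uv}/2$. Join every two new points by an edge of length $1-\lambda$. Again take shortest-path distances, truncated at 1.

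An excursion between distinct old points through one new point has the length of the pair it replaces. An excursion through several new points has length at least $\lambda/2+(1-\lambda)+\lambda/2=1$. Thus old distances are preserved. It follows that $[u\,m_{uv}\,v]$ holds, and we designate this triple for $uv$. Distances within the new layer are at most $1-\lambda$.

**Lemma 3.** *Let $0<\eta\le1$, and suppose every pair in $X_1$ is low or high. Then the system extends to a layered system with $O(1+\log(1/\eta))$ layers and $\prod_\ell|X_\ell|\le|X_1|^{O(1/\eta)}$, such that every $x^d$ extends to a solution.*

**Proof.** With $\lambda=\eta/2$, apply an outward step to the low pairs. With the same $\lambda$, apply an inward step to the remaining pairs, followed by an outward step to all pairs of the layer so created. At most two layers now lack helpers. Each has at most $|X_1|^2$ points, at mutual distance at least $\eta$.

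Treat these two layers separately. Given a layer with mutual distances at least $\lambda<1$, apply an inward step to all its pairs, and then an outward step to all pairs of the result. This round at most squares the number of points, and raises the lower bound to $\min(1,2\lambda)$. After $R=\lceil\log_2(1/\eta)\rceil$ rounds the bound is 1, and we declare all pairs in the final layer to be unit pairs.

The layers of round $i$ have at most $|X_1|^{2^{i+1}}$ points. These exponents sum to $O(2^R)=O(1/\eta)$. □

### 3.3. Summary

The added constraints exclude no $x^d$, and the original constraints still exclude everything outside $P$. Lemmas 1–3 therefore give our main construction.

**Theorem 2.** *For $0<\eta\le1$, every nonempty polytope in $\mathrm{MET}(T)$ of description size $s$ and width at most $1-\eta$ is learned by an instance with $s^{O(1/\eta)}$ vertices.*

**Theorem 3.** *Let $H$ be an instance on $T$, and let $d\in\mathrm{MET}(T)$ be rational. There is an instance containing $H$ as an induced signed subgraph, all of whose optimal solutions agree with $d$ on $T$. Its size is polynomial in $k$ and the bit length of $d$.*

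**Proof.** Use the construction for $P=\{d\}$ and $\eta=1$, with one amendment to obtain the labels. Add to $X_1$ a twin $j'$ of each terminal $j$, placed at $j$ in $x^d$. For $i<j$, impose $[i\,j\,j']$ if $ij$ is positive in $H$, and $[i\,j'\,j]$ otherwise.

In step 1 of AlgRealize, let these new triples share the two vertices they reserve in each terminal clique. They still reserve private vertices in the twin cliques, and no two of them contain the same two terminals. The triangles thus remain edge-disjoint, the parities are unchanged, and the proof of Lemma 1 applies. Identify terminal $i$ with one of the two shared vertices of $K_i$. □

In particular, the barrier example of [12], or any other rational configuration of lengths and labels, occurs inside an optimal solution. An analysis of rounding cannot discard such a configuration by appealing to optimality, though it might exploit how often the configuration occurs.

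### 3.4. Consequences for the linear program

**Corollary 1.** *Deciding whether the optimum of (1) on a given instance is at most a given integer is P-complete under logspace reductions.*

**Proof.** The problem is a linear program, so it lies in P. Feasibility of $Az\le b$ with $z\in[0,1]^r$ is P-hard [15]. Take $r$ disjoint pairs of terminals, represent $z_i/2$ by the length of the $i$th pair, and fix all other distances at $\frac12$. This defines a possibly empty polytope $P$.

All distances in the main group are at most $\frac12$. So we can classify every pair of $X_1$ as low or high for $\eta=1$ without solving anything, and Lemma 3 gives four layers. By Lemma 1, the optimum is at most $\nu$ exactly when $P$ is nonempty, and any optimal solution then displays a feasible $z$.

The labels and $\nu$ are obtained by reading bits of the input and by arithmetic on indices of logarithmic length. The matchings in Lemma 1 need not be computed. □

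**Corollary 2.** *There are instances on $n$ vertices in which every optimal solution has a coordinate with denominator $2^{n^{\Omega(1)}}$.*

**Proof.** Apply Theorem 3 to two terminals at distance $2^{-t}$. □

Call a random clustering a *$\beta$-rounding* of $x$ if it contradicts each edge with probability at most $\beta$ times the cost of that edge. Random partitions of diameter $\frac12$ give every feasible solution an $O(\log n)$-rounding [7]. Completeness and optimality together do not improve this.

**Corollary 3.** *There are instances on $n$ vertices in which every $\beta$-rounding of every optimal solution has $\beta=\Omega(\log n)$.*

**Proof.** Let the positive edges of $H$ form a cubic expander on $k$ vertices, with $k$ large. Let $d$ be its graph distance divided by $R=\lfloor\frac12\log_2k\rfloor$ and truncated at 1. Theorem 3 gives an instance with $n=k^{O(1)}$.

Terminals at distance 1 are joined by negative edges of cost zero, so they never share a cluster. Each cluster thus has $O(\sqrt k)$ terminals, and a constant fraction of the expander edges is always cut. Each of these edges costs $1/R$. □

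## 4. Hardness of expressing ignorance

We now show that polynomial size is unattainable at width 1.

**Theorem 4.** *Suppose that, in an instance on $n$ vertices, every partition of the $k$ terminals into at most three clusters extends to an optimal solution of (1). Then $k=O(\log^4n\,\log k)$. Hence $n\ge2^{\Omega((k/\log k)^{1/4})}$.*

Fix such an instance. The idea is that placing a few terminals forces other vertices to join them. Because edges have unit capacity in the dual program, the forced set can be made to grow geometrically. We use sunflowers to ensure that each stage of growth spends few terminals.

### 4.1. Forced vertices

Consider the cycles with exactly one negative edge. As shown in [12, Section 3.3], the optimum of (1) equals the minimum weight of a fractional edge cover of these cycles. Indeed, the edge costs of a feasible solution form such a cover. Conversely, a cover yields a solution of no greater cost, by taking shortest paths along positive edges and truncating at 1.

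Fix an optimal dual solution. It assigns nonnegative weights to these cycles, so that the *load* of each edge, the total weight of the cycles through it, is at most 1. From now on, a *cycle* means one of positive weight. Complementary slackness gives the following.

**Observation 3.** *Every cycle costs exactly 1 in every optimal solution. An edge with positive cost in some optimal solution has load 1.*

In this section, $[p\,q\,r]$ means that $x_{pq}+x_{qr}=x_{pr}$ in every optimal solution. The positive path of a cycle is as long as its negative edge, so $[p\,q\,r]$ holds for any three vertices in order along that path.

A *literal* $v^c$ is a vertex $v$ with a color $c\in\{0,1\}$. A *pattern* is a set of literals of distinct terminals, and these terminals form its *support*. A pattern is *on* $S$ if its support lies in $S$. A bar denotes the exchange of the two colors.

For each relation $[p\,q\,r]$ and each color $c$ we have two rules:

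$$\text{(R1)}\quad p^c,\ r^c\ \vdash\ q^c,\qquad\qquad\text{(R2)}\quad p^{1-c},\ q^c\ \vdash\ r^c .$$

Let $\mathrm{cl}(\alpha)$ be the closure of a pattern $\alpha$ under these rules. A solution *respects* a set of literals if it puts equally colored vertices at distance 0 and differently colored vertices at distance 1.

**Observation 4.** *An optimal solution that respects $\alpha$ also respects $\mathrm{cl}(\alpha)$. Every color occurring in $\mathrm{cl}(\alpha)$ occurs in $\alpha$.*

This holds because $x_{pr}=0$ forces $x_{pq}=0$, while $x_{pq}=1$ forces $x_{qr}=0$.

### 4.2. Short certificates

A literal in $\mathrm{cl}(\alpha)$ may depend on much of $\alpha$. We replace the closure by an approximation in which it depends on only $O(\log n)$ terminals. This is Razborov's method [22], in the form with robust sunflowers developed by Rossman [23] and by Cavalar, Kumar and Rossman [11]. We need the following bound, which is due to Alweiss et al. [3] with improvements from [8,21]; see also [11].

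**Robust sunflower lemma.** *There is a constant $C$ with the following property. Let $0<\rho,\xi\le\frac12$, and let $\mathcal F$ consist of at least $(C\rho^{-1}\log(i/\xi))^i$ sets of size $i\ge1$. Let $W$ contain each element independently with probability $\rho$. Then there is a set $\gamma$ with $|\gamma|<i$ such that, with probability at least $1-\xi$, some $\gamma'\in\mathcal F$ satisfies $\gamma\subseteq\gamma'\subseteq\gamma\cup W$.*

Let $\omega$ be the random pattern that independently gives each terminal color 0 with probability $\frac15$, color 1 with probability $\frac15$, and otherwise no color. If $\mathcal F$ consists of patterns, the lemma with $\rho=\frac15$ remains true with $\omega$ in place of $W$.

To see this, change the sampling one terminal at a time. Given the other terminals, success is certain, is impossible, requires one specified literal, or requires at least one of the two literals. Making the two literals mutually exclusive lowers the probability in none of these cases.

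**Lemma 4.** *Let $j=\lceil\log_2n\rceil+4$. There are a set $S\subseteq T$ with $|S|\ge\lfloor k/O(\log n\log k)\rfloor$, and a set of literals $\Lambda(\alpha)$ for each pattern $\alpha$ on $S$, such that:*

(a) *$\Lambda(\alpha)$ contains $\alpha$, is monotone in $\alpha$, and is closed under the rules; also $\Lambda(\bar\alpha)=\overline{\Lambda(\alpha)}$.*

(b) *Each literal of $\Lambda(\alpha)$ lies in $\Lambda(\gamma)$ for some $\gamma\subseteq\alpha$ with $|\gamma|\le j$.*

(c) *There are patterns $\omega_1,\omega_2$, with supports disjoint from $S$ and from each other, such that $\Lambda(\alpha)\subseteq\mathrm{cl}(\alpha\cup\omega_1)\cap\mathrm{cl}(\alpha\cup\omega_2)$ for all $\alpha$.*

**Proof.** We build a collection $\mathcal C$ of pairs $(\gamma,\ell)$, where $\ell$ is a literal and $\gamma$ is a pattern on $T$ of size at most $2j$. There are at most $M=2n(2k+1)^{2j}$ such pairs. Put $\xi=1/(16M)$. Start with $(\{\ell\},\ell)$ for all terminal literals $\ell$, and apply the following steps in a fixed order until neither adds a pair.

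1. If $(\gamma_1,\ell_1),(\gamma_2,\ell_2)\in\mathcal C$, a rule gives $\ell_1,\ell_2\vdash\ell$, and $\gamma_1\cup\gamma_2$ is a pattern of size at most $2j$, add $(\gamma_1\cup\gamma_2,\ell)$.
2. If, with probability at least $1-\xi$ over $\omega$, the current collection has a pair $(\gamma',\ell)$ with $\gamma\subseteq\gamma'\subseteq\gamma\cup\omega$, add $(\gamma,\ell)$.

Both steps are monotone in $\mathcal C$, so the result is the least collection that contains the starting pairs and is closed under them. It is therefore invariant under exchanging colors.

Call $\gamma$ *minimal for* $\ell$ if it is inclusion-minimal subject to $(\gamma,\ell)\in\mathcal C$. Put

$$\kappa=\max\{3,\ 5C\log(2j/\xi)\}=O(\log n\log k).$$

Fewer than $\kappa^i$ patterns of size $i\ge1$ are minimal for $\ell$. Otherwise the sunflower lemma and step 2 would add a proper subset of one of them.

Now assign each terminal independently to at most one of five classes. Four of them, each of probability $\frac15$, are the color classes of $\omega_1$ and $\omega_2$. The fifth, of probability $1/(2\kappa)$, is $S$. There are three bad events.

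- The event in some application of step 2 fails for $\omega_1$ or $\omega_2$. This has probability at most $2M\xi=\frac18$.
- Some minimal pattern of size greater than $j$ is on $S$. This has probability at most $2n\sum_{i>j}2^{-i}\le\frac18$.
- $|S|<\lfloor k/(2\kappa)\rfloor$. This has probability at most $\frac12$, since a binomial median is at least the floor of the mean.

Fix an outcome avoiding all three, and define

$$\Lambda(\alpha)=\{\ell:(\gamma,\ell)\in\mathcal C\text{ for some }\gamma\subseteq\alpha\}.$$

Taking $\gamma$ minimal gives (b). Closure under the rules follows from (b) and step 1, and the rest of (a) is immediate.

For (c), fix $\alpha$ and $i\in\{1,2\}$. We claim that $\ell\in\mathrm{cl}(\alpha\cup\omega_i)$ whenever $(\gamma,\ell)\in\mathcal C$ and $\gamma\subseteq\alpha\cup\omega_i$. Use induction on the order of insertion. The starting pairs and step 1 are clear. For step 2, there is an earlier pair $(\gamma',\ell)$ with $\gamma'\subseteq\gamma\cup\omega_i\subseteq\alpha\cup\omega_i$. □

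Write $Z(\alpha)$ for the set of vertices occurring in $\Lambda(\alpha)$.

**Lemma 5.** *Let $\alpha,\beta$ be patterns on $S$ with disjoint supports, and let $w\in Z(\beta)$. Some optimal solution respects $\Lambda(\alpha)$ and places $w$ at distance 1 from all of $Z(\alpha)$. In particular, $w\notin Z(\alpha)$. Moreover, every edge from $w$ to $Z(\alpha)$ has load 1.*

**Proof.** Let $w^c\in\Lambda(\beta)$. Put the color classes of $\alpha\cup\omega_1$ in clusters 0 and 1. Put the class of color $c$ in $\beta\cup\omega_2$ in cluster 2, and all remaining terminals in cluster 0. This partition extends to an optimal solution. By Lemma 4(c) and Observation 4, that solution has the required properties.

Given $z\in Z(\alpha)$, we can instead put the class of color $c$ in the cluster numbered by the color of $z$, and the other class of $\beta\cup\omega_2$ in cluster 2. This gives an optimal solution with $x_{wz}=0$. Whatever its label, $wz$ costs 1 in one of the two solutions, so Observation 3 applies. □

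### 4.3. Counting cycles

For $S'\subseteq S$, let $Y(S')$ be the union of $Z(\alpha)$ over all patterns $\alpha$ on $S'$. Note that $S'\subseteq Y(S')$.

**Lemma 6.** *Let $\alpha$ be a nonempty pattern on $S'$, and let $N=|Z(\alpha)|$. If $|Y(S'\setminus\operatorname{supp}\alpha)|\ge2N$, then there is a pattern $\alpha'\supseteq\alpha$ on $S'$ with $|\alpha'|\le|\alpha|+j$ and $|Z(\alpha')|\ge\frac54N$.*

**Proof.** Write $Z=Z(\alpha)$ and $Y'=Y(S'\setminus\operatorname{supp}\alpha)$. These sets are disjoint by Lemma 5. Call a cycle *inner for* $w\in Y'$ if it passes through $w$ and both neighbors $z,z'$ of $w$ on it lie in $Z$.

Consider such a cycle in the solution of Lemma 5. Both $wz$ and $wz'$ have length 1, and the cycle costs 1. So one of these edges is negative, the other is positive, and the rest of the cycle is a positive path of length zero. Hence $z$ and $z'$ have the same color in $\Lambda(\alpha)$, and (R1) puts that whole path in $Z$.

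Thus a cycle is inner for at most one $w$, and every inner cycle uses an edge inside $Z$. The inner cycles therefore have total weight at most $N^2/2$. Choose $w\in Y'$ whose inner cycles have weight at most $N/4$.

The edges from $w$ to $Z$ have total load $N$, of which inner cycles supply at most $N/2$. So the cycles on which $w$ has exactly one neighbor in $Z$ have weight at least $N/2$. Let $Q$ be the set of the other neighbors of $w$ on these cycles. It is disjoint from $Z$. Each edge at $w$ has load at most 1, so $|Q|\ge N/2$.

By Lemma 4(b), $w\in Z(\gamma)$ for a pattern $\gamma$ on $S'\setminus\operatorname{supp}\alpha$ with $|\gamma|\le j$. Take any cycle containing an edge $wz$ with $z\in Z$. The vertices $w$ and $z$ have equal colors in one of $\Lambda(\alpha\cup\gamma)$ and $\Lambda(\alpha\cup\bar\gamma)$, and different colors in the other. If $wz$ is negative, (R1) colors the entire cycle in the set where they are equal. If $wz$ is positive, (R2) colors the entire cycle in the set where they differ. Therefore

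$$Q\subseteq Z(\alpha\cup\gamma)\cup Z(\alpha\cup\bar\gamma).$$

Both sets on the right contain $Z$, and one of them contains at least $N/4$ vertices of $Q$. □

**Proof of Theorem 4.** Let $S'\subseteq S$ be nonempty. Start with a single literal on $S'$, and apply Lemma 6 for as long as its hypothesis holds. There are at most $\log_{5/4}n$ applications, so the final pattern $\alpha$ has size $O(\log^2n)$.

At that point $Y'=Y(S'\setminus\operatorname{supp}\alpha)$ has fewer than $2|Z(\alpha)|$ vertices. Since $Y'$ and $Z(\alpha)$ are disjoint subsets of $Y(S')$, we obtain

$$|Y'|<\tfrac23\,|Y(S')|.$$

So deleting $O(\log^2n)$ terminals from $S'$ shrinks $Y(S')$ by a constant factor. Starting from $S'=S$, we exhaust $S$ after $O(\log n)$ such deletions. Hence $|S|=O(\log^3n)$, and Lemma 4 gives $k=O(\log^4n\log k)$. □

We have not determined the correct power of $k$ in the exponent, which Theorems 1 and 4 place between $\frac14$ and 1. We also leave open whether the exponent $O(1/\eta)$ in Theorem 2 is best possible.
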